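# Storage Independent of Network Size Suffices in Supply Chains with Local Random Disruptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queue-based flow control approaches the optimal profit of a random supply chain, but its inventory guarantees deteriorate as the network grows. We show that this deterioration is avoidable when disruptions are local. Consider one divisible product and a concave profit function of the long-run flows. Suppose that each group of links sharing a resource carries at most $c$ per slot, and that disruptions are dependent only within neighborhoods of $k$ groups and $\tau$ slots. Then, from a suitable initial stock, storage $ck\tau(18/\epsilon+d_i)$ at each node of degree $d_i$ retains a fraction $1-\epsilon$ of the profit attainable with unlimited storage. Nothing is discarded or backordered, and the size and depth of the network play no role. For independent links with separate capacities, $9c/\epsilon$ suffices at any degree. The term $ck\tau/\epsilon$ is optimal up to an absolute constant. The proof rests on a local blocking rule for Poisson networks that has a product-form stationary law on every topology and loses a fraction at most $9/(B+5)$ of each flow with buffers of odd size $B$. For acyclic chains with i.i.d. states, we also give a distributed version that does not use the state distribution.

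## I. Introduction

A supply chain absorbs disruptions with inventory. When a warehouse runs empty its customers stop, and when it fills up its suppliers stop. A local failure can thus travel in both directions, and in a large network some link is failing at almost every moment. This raises a basic design question: must each facility hold more stock merely because it belongs to a larger network?

Matei, Gueye and Baras [10] applied the drift method of [3] to supply chains with randomly available links. They state a profit gap of order $N/\delta$ and a backlog bound that grows linearly in $\delta$, where $N$ is the network size and $\delta$ is a tuning parameter. Their queues are virtual, and no storage limit is imposed.

Finite storage has been studied mainly for communication networks. The buffer sizes that suffice for the backpressure-type rules of [4], [8] grow with the number of nodes or the route length. Backpressure queues on a line grow with its length at any load above $1/4$ [13]. The algorithm of [15] uses small buffers, but it drops packets and its constants depend on the instance. Approximations for acyclic networks with failing links appear in [16]. Size-independent buffers are known to sustain throughput in special families, such as lines of identical servers [9] and, in the order sense, random wireless networks [6]. Classical product forms with blocking require reversible routing [7], or protocols such as stopping the whole network or jumping over a full node [17].

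In this paper we prove that the storage needed is governed by the size of a disruption and not by the size of the network. To our knowledge, this is the first guarantee of near-optimal flow on arbitrary topologies with random links, no losses, and hard storage limits independent of network size.

The proof has two steps. We first construct a nearly lossless blocking rule for links driven by Poisson clocks. It satisfies the product-form identity that Cocozza-Thivent found for misanthrope processes [1] (see also [2]). That identity is known. What is new is a solution whose acceptance probabilities are at most one and have mean $1-O(1/B)$. We then transfer the rule to general disruptions, by letting the physical chain follow the average of virtual Poisson networks that sample the observed link states. Emulation of a product-form network is used for scheduling in [12]. Averaging a coupled system is the idea behind the convex order [14], and coloring a dependency graph is a standard device [5].

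Section II describes the model and Section III states the storage bounds. Section IV gives the algorithm and Section V proves the bounds. Section VI treats Markov outages and unknown statistics. A numerical example and conclusions follow.

## II. Supply chain model

Let $\mathcal N$ be a finite set of storage nodes. An additional node $0$ represents the outside world, that is, raw material sources and markets. Let $\mathcal L$ be a finite set of directed links between distinct nodes, and let $d_i$ be the number of links incident to $i$. We call the network *acyclic* if there is no directed cycle within $\mathcal N$. For a vector $\mu$ of link flows, $(A\mu)_i$ denotes inflow minus outflow at $i\in\mathcal N$. We call $\mu$ *balanced* if $A\mu=0$.

Time is slotted. The links are partitioned into *groups*, each consisting of links that share a resource. In slot $t$, group $a$ observes a state $S_a(t)$ and ships a vector $\mu_a(t)\in C_a(S_a(t))$.

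*Assumption 2.1:* Each $S_a(t)$ takes finitely many values, and its law $p_a$ does not depend on $t$. Each $C_a(s)$ is a nonempty compact convex subset of $\{\mu_a\ge0:\sum_{e\in a}\mu_e\le c\}$, and is closed under decreasing coordinates toward zero.

In the model of [10], a group consists of the outgoing links of a node. Their total flow is at most $\mu_i^{max}$, and inactive links carry nothing. A market is a link $(i,0)$ whose capacity is the current demand.

*Assumption 2.2 (Local disruptions):* There are integers $k,\tau\ge1$ and a graph on the groups, of maximum degree at most $k-1$, with the following property. Call $(a,t)$ and $(a',t')$ *close* if $|t-t'|<\tau$ and $a,a'$ are equal or adjacent. Then any family of states $S_a(t)$ in which no two indices are close is mutually independent.

Independent groups with i.i.d. states have $k=\tau=1$. The assumption also covers overlapping regional events of bounded extent and duration. States within a group may be arbitrarily correlated, and links may be available arbitrarily rarely.

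*Definition 2.1:* A *policy with storage $(W_i)$* chooses an initial stock $I(0)$ and, from the states observed so far, feasible flows $\mu(t)$ such that on every sample path

$$I(t+1)=I(t)+A\mu(t),\qquad 0\le I_i(t)\le W_i. \tag{1}$$

Its time-average flows are $\bar\mu(t)=\frac1t\sum_{s=0}^{t-1}E\{\mu(s)\}$.

*Remark 2.1:* Equation (1) lets a node forward goods in the slot in which they arrive. To forbid this, add to $I_i(0)$ and $W_i$ one slot of the node's maximum outflow, which is $\mu_i^{max}$ in [10].

## III. Formulation of the storage problem

A *plan* assigns a vector $F_a(s)\in C_a(s)$ to each group and each of its states. Its mean $f$ is given by $f_a=\sum_s p_a(s)F_a(s)$. The *flow region* $\Lambda$ is the compact convex set of balanced means of plans.

*Assumption 3.1:* The profit function $h:[0,c]^{\mathcal L}\to\mathbb R$ is continuous and concave, and $h(0)\ge0$.

As in [10], the benchmark is

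$$h^*=\max_{f\in\Lambda}h(f). \tag{2}$$

By convexity, $\bar\mu(t)$ is always the mean of a plan. Its limit points are balanced whenever expected stocks grow sublinearly. Hence no amount of storage gives a profit above $h^*$.

*Theorem 3.1:* Let Assumptions 2.1, 2.2 and 3.1 hold, and let $0<\epsilon<1$. There is a number $\rho\in[1-\epsilon,1]$, depending only on $\epsilon$, for which the following hold.

(a) For every $f\in\Lambda$ there is a policy with storage

$$W_i=ck\tau\left(\frac{18}{\epsilon}+d_i\right) \tag{3}$$

such that, for every link $e$ and every $t\ge1$,

$$\rho f_e-\frac{ck\tau}{t}\le\bar\mu_e(t)\le\rho f_e. \tag{4}$$

(b) If every group is a single link and $k=\tau=1$, then storage $W_i=9c/\epsilon$ suffices to obtain $\bar\mu(t)=\rho f$ for all $t\geq1$.

In both cases, an optimal $f$ gives $\lim_{t\to\infty}h(\bar\mu(t))\ge(1-\epsilon)h^*$.

All flows are scaled by the same factor. The guarantee therefore applies to net profit, however thin the margin between revenue and cost.

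*Theorem 3.2:* For all $c,k,\tau$ there is an instance with single-link groups, satisfying the same assumptions, with the following property. For $0<\epsilon\le1/7$, any policy with $\liminf_t h(\bar\mu(t))\ge(1-\epsilon)h^*$ needs storage at least $ck\tau/(196\epsilon)$ at some node. This holds even if the policy knows the future.

## IV. Flow control algorithm

### A. A blocking rule for Poisson links

Fix an odd integer $B=2H-1\ge1$ and let $K=\frac23H(H+1)(H+2)$. For $0\le j<H$ define

$$r(j)=\frac{j}{j+2},\qquad \nu(j)=\nu(B-j)=\frac{(j+1)(j+2)}{K},\qquad \psi(B-j)=-\psi(j)=\frac{1-r(j)^2}{2}.$$

Set $\nu=\psi=0$ outside $\{0,\dots,B\}$. Then $\nu$ is a probability distribution, $\psi$ is strictly increasing on its support, and $\psi$ has mean zero under $\nu$. Also, $r(j)=\nu(j-1)/\nu(j)$ for $0\le j<H$. For $0\le m,n\le B$ define

$$b(m,n)=\frac{1}{\nu(m)\nu(n)}\sum_{j\ge0}\nu(m+j)\nu(n-j)\big[\psi(m+j)-\psi(n-j)\big]. \tag{5}$$

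Consider a continuous-time network in which node $i$ holds $X_i\in\{0,\dots,B\}$ indivisible lots, and links receive *calls*.

- *Blocking rule:* When link $(i,j)$ is called, move one lot from $i$ to $j$ with probability $b(X_i,X_j)$. If an endpoint is node $0$, use a fresh sample from $\nu$ as its level.

The rule uses only the two adjacent levels. It does not depend on the network or on the call rates.

*Theorem 4.1:* We have $0\le b\le1$, and $b(m,n)=0$ exactly when $m=0$ or $n=B$. Suppose that calls form independent Poisson processes with a balanced rate vector $\lambda$. Then $\nu^{\otimes\mathcal N}$ is stationary, and under this law each link $e$ moves lots at rate exactly $\rho_B\lambda_e$, where

$$\rho_B=\sum_j j\,\nu(j)\psi(j)\ \ge\ 1-\frac{9}{B+5}. \tag{6}$$

If the network is acyclic, this is the only stationary law on the nodes incident to links of positive rate.

### B. Algorithm description

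Fix a plan with mean $f\in\Lambda$. We call $F_e(t)=F_e(S_a(t))$, for $e\in a$, the *offer* of link $e$ in slot $t$. For $t<0$ put $F_e(t)=f_e$. Let

$$P=k\tau,\qquad \ell=2cP,$$

where $\ell$ is the size of a lot. Choose colors $\chi(a)\in\{0,\dots,k-1\}$ so that adjacent groups have different colors.

A *replica* is a virtual copy of the network, in which slot $t$ occupies the time interval $[t,t+1)$. It uses internal randomness independent of the states, and operates as follows.

- *Initialization:* Draw $X(0)$ from $\nu^{\otimes\mathcal N}$, and draw a phase $\theta$ uniformly from $\{0,\dots,P-1\}$. The *reading slots* of group $a$ are $s_j=\theta+\tau\chi(a)+jP$, $j\in\mathbb Z$.

- *Ticks:* Each group has an independent Poisson process of ticks on $\mathbb R$, with rate $1/(2P)$.

- *Assignment of ticks to slots:* Scan time backward. The ticks of a group join a first-in, first-out queue. At each time $s_j$ one waiting tick, if there is one, leaves the queue and is said to *read* slot $s_j$. We use the stationary version of this queue. Thus, if $n_j$ is the number of ticks in $[s_j,s_{j+1})$, the number left waiting at $s_j$ is

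$$Q_j=(Q_{j+1}+n_j-1)^+=\sup_{q\ge0}\sum_{i=j}^{j+q-1}(n_i-1). \tag{7}$$

- *Calls:* A tick of group $a$ that reads slot $s$ calls link $e\in a$ with probability $F_e(s)/c$, and calls no link with the remaining probability. The call takes place at the time of the tick. From time $0$ on, calls are handled by the blocking rule.

The $n_j$ are Poisson with mean $1/2$, so the queue empties infinitely often in both directions and the assignment is well defined. Every tick reads a current or past slot, and distinct ticks of a group read distinct slots. The process (7) is a stationary Markov chain independent of the states, so it can also be generated forward in time from its reversed kernel.

Let $N_e(t)$ be the number of lots that the replica moves on $e$ during $[0,t)$, and let $S$ denote the whole state sequence. The physical chain follows the target

$$V_e(t)=\ell\,E\{N_e(t)\mid S\}. \tag{8}$$

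The expectation is over the internal randomness only, so $V_e(t+1)$ is determined by the states in slots $0,\dots,t$.

- *Control of the physical flows:* Let $Y_e(t)=\sum_{s<t}\mu_e(s)$. In slot $t$, link $e$ ships

$$\mu_e(t)=\min\{F_e(t),\ V_e(t+1)-Y_e(t)\}. \tag{9}$$

Since $V_e$ is nondecreasing and $Y_e\le V_e$, we have $0\le\mu_e(t)\le F_e(t)$. The flows are therefore feasible. Section VI replaces (8) by an average over finitely many replicas.

## V. Derivation of the rule and performance analysis

### A. Derivation of the blocking rule

A formula of the form (5) gives a product form for many choices of $\nu$ and $\psi$. The difficulty is to keep $b$ below one while its mean approaches one. The square in the definition of $\psi$ is chosen to give the next inequality.

*Lemma 5.1:* For $0\le n\le m\le B$,

$$0\le\psi(m)-\psi(n)\le1-\frac{\nu(m+1)\nu(n-1)}{\nu(m)\nu(n)}. \tag{10}$$

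*Proof:* The first inequality is the monotonicity of $\psi$. For the second there are three cases.

Suppose $n<H\le m$, and write $m=B-j$. The fraction in (10) equals $r(j)r(n)$, and

$$\psi(m)-\psi(n)=1-\tfrac12\big(r(j)^2+r(n)^2\big)\le1-r(j)r(n).$$

Suppose $m<H$. The case $m=0$ is immediate. For $m\ge1$ we have $\nu(m+1)/\nu(m)\le1/r(m)$, and

$$\psi(m)-\psi(n)=\tfrac12\big(r(m)^2-r(n)^2\big)\le r(m)-r(n)\le1-\frac{r(n)}{r(m)}.$$

Finally, the case $n\ge H$ reduces to the previous one under $(m,n)\mapsto(B-n,B-m)$, which preserves both sides of (10). ■

*Proof of Theorem 4.1:* For all integers $m,n$ put

$$\Delta(m,n)=\nu(m)\nu(n)[\psi(m)-\psi(n)],\qquad J(m,n)=\sum_{j\ge0}\Delta(m+j,n-j).$$

Thus $J(m,n)=\nu(m)\nu(n)b(m,n)$ on $\{0,\dots,B\}^2$. Since $\Delta$ is antisymmetric, it sums to zero along each line on which $m+n$ is constant. Hence

$$J(m,n)-J(m+1,n-1)=\Delta(m,n),\qquad J(m,n)=J(n+1,m-1). \tag{11}$$

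By definition $J$ vanishes if $m>B$ or $n<0$. By the second identity it also vanishes if $m\le0$ or $n\ge B$.

For $m\ge n$, Lemma 5.1 gives

$$0\le\Delta(m,n)\le\nu(m)\nu(n)-\nu(m+1)\nu(n-1).$$

Telescoping yields $0\le J(m,n)\le\nu(m)\nu(n)$. For $m<n$ we then obtain

$$0\le J(m,n)=J(n+1,m-1)\le\nu(n+1)\nu(m-1)\le\nu(n)\nu(m),$$

where the last step uses (10). So $0\le b\le1$. Now let $m>0$ and $n<B$. If $m>n$, then $J(m,n)\ge\Delta(m,n)>0$. If $m\le n$, then $J(m,n)\ge\Delta(n+1,m-1)>0$.

Let $\xi,\xi'$ be independent with law $\nu$. Summation by parts and (11) give, for any function $\varphi$,

$$E\big\{b(\xi,\xi')[\varphi(\xi-1,\xi'+1)-\varphi(\xi,\xi')]\big\}=E\big\{[\psi(\xi')-\psi(\xi)]\,\varphi(\xi,\xi')\big\}. \tag{12}$$

Let $\mathcal G$ be the generator of the network, and let $X$ have law $\nu^{\otimes\mathcal N}$. Apply (12) to each link, conditioning on the other levels. The level of node $0$ contributes nothing, because it is independent of $X$ and $\psi$ has mean zero. For every function $\Phi$ of the levels,

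$$E\{\mathcal G\Phi(X)\}=\sum_{i\in\mathcal N}(A\lambda)_i\,E\{\psi(X_i)\Phi(X)\}=0.$$

This proves stationarity. Taking $\varphi(m,n)=n$ in (12) shows that a call is accepted with probability $E\{\xi'\psi(\xi')\}=\rho_B$. Pairing $j$ with $B-j$ gives

$$\rho_B=\frac2K\sum_{j<H}(B-2j)\frac{(j+1)^2}{j+2}\ \ge\ \frac2K\sum_{j<H}(2H-1-2j)\,j=\frac{(2H-1)(H-1)}{2(H+1)(H+2)}.$$

Therefore

$$1-\rho_B\le\frac{9H+3}{2(H+1)(H+2)}\le\frac{9}{2(H+2)}=\frac9{B+5}.$$

Finally, suppose the network is acyclic. By balance, every node incident to a link of positive rate has a path of such links to node $0$. These nodes can be emptied in reverse topological order, one lot at a time, by moves of positive rate. The empty state is thus reachable from every state, which gives uniqueness. ■

### B. Performance analysis

We need two facts about a replica. Averaged over the disruptions, it is exactly a Poisson network. Given the disruptions, its mean demand on a link exceeds the offers by at most a constant.

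*Lemma 5.2:* Under Assumptions 2.1 and 2.2, the calls of a replica form independent Poisson processes with rates $f_e/\ell$, independent of $X(0)$.

*Proof:* Two reading slots of one group differ by at least $P\ge\tau$. Reading slots of adjacent groups differ by a nonzero multiple of $\tau$, because the colors differ. Condition on $\theta$, $X(0)$ and all tick times. The ticks read distinct pairs $(a,s)$, no two of which are close. Their calls are therefore independent, and a tick of group $a$ calls $e\in a$ with probability $f_e/c$.

This conditional law does not depend on the conditioning. By the marking theorem, the calls are independent Poisson processes with rates $f_e/(2Pc)$. ■

*Lemma 5.3:* Let $G_e(u,t)$ be the number of calls of $e$ in $[u,t)$, for integers $0\le u\le t$. For every state sequence,

$$\ell\,E\{G_e(u,t)\mid S\}\le\sum_{s=u}^{t-1}F_e(s)+cP. \tag{13}$$

This holds for any feasible offers determined by $S$, whether or not they come from a plan.

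*Proof:* By (7), $Q_j$ has an exponential tail. Let $\iota_j$ be the indicator that no tick reads $s_j$. Then

$$Q_j-\iota_j=Q_{j+1}+n_j-1,\qquad \iota_jQ_j=0,$$

and $n_j$ is independent of $Q_{j+1}$. Taking means gives $E\{\iota_j\}=1/2$. Taking second moments gives $\frac12=-E\{Q_j\}+\frac34$, so $E\{Q_j\}=1/4$.

A tick in $[u,t)$ reads either a slot in $\{u,\dots,t-1\}$ or an earlier slot. A given slot is a reading slot with probability $1/P$, so it is read with probability $1/(2P)$. Ticks of the first kind therefore contribute at most

$$\ell\sum_{s=u}^{t-1}\frac1{2P}\cdot\frac{F_e(s)}c=\sum_{s=u}^{t-1}F_e(s).$$

For the second kind, let $s_j$ be the first reading slot with $s_j\ge u$. The number of such ticks is at most $Q_j$ plus the number of ticks in $[u,s_j)$. Since $s_j-u$ is uniform on $\{0,\dots,P-1\}$, this has mean $\frac14+\frac{P-1}{4P}\le\frac12$. These ticks contribute at most $\ell/2=cP$. ■

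*Proof of Theorem 3.1:* Let $B$ be the largest odd integer not exceeding $9/\epsilon$, and let $\rho=\rho_B$. By (6), $\rho\ge1-\epsilon$.

(a) Define the *lag* $D_e(t)=V_e(t)-Y_e(t)$. By (9),

$$D_e(t+1)=\big(D_e(t)+V_e(t+1)-V_e(t)-F_e(t)\big)^+. \tag{14}$$

Every move results from a call, so Lemma 5.3 gives, on every sample path,

$$0\le D_e(t)=\max_{0\le u\le t}\Big[V_e(t)-V_e(u)-\sum_{s=u}^{t-1}F_e(s)\Big]\le cP. \tag{15}$$

Let $d_i^{in}$ be the in-degree of node $i$, and take $I_i(0)=\ell B/2+cPd_i^{in}$. The replica conserves lots, and $E\{X_i(0)\mid S\}=B/2$. Hence

$$I_i(t)=\ell\,E\{X_i(t)\mid S\}+\sum_{e\text{ into }i}\big(cP-D_e(t)\big)+\sum_{e\text{ out of }i}D_e(t). \tag{16}$$

This lies in $[0,\ell B+cPd_i]$, which proves (3).

By Lemma 5.2 and Theorem 4.1, the replica is stationary and $E\{V_e(t)\}=\rho f_et$. Together with (15), this proves (4).

(b) We take $\ell=c$ and generate the calls differently. Links with $f_e=0$ are not used. For any other link put $p=f_e/c$. In slot $t$, *arm* the link with probability $F_e(t)/c$. An unarmed link receives no call. An armed link receives $n\ge1$ calls with probability $e^{-p}p^{n-1}/n!$, and none otherwise. These probabilities sum to $(1-e^{-p})/p\le1$. Place the calls independently and uniformly in the slot.

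The link is armed with unconditional probability $p$, so its number of calls is Poisson with mean $p$. These numbers are independent across links and slots. The conclusion of Lemma 5.2 therefore holds.

An armed link receives one call on average, so $V_e(t+1)-V_e(t)\le F_e(t)$ and all lags vanish. Starting from $I_i(0)=cB/2$, we obtain $I_i(t)=cE\{X_i(t)\mid S\}\in[0,9c/\epsilon]$ and $\bar\mu(t)=\rho f$.

In both cases $\bar\mu(t)\to\rho f$. For an optimal $f$, concavity gives $h(\rho f)\ge\rho h^*+(1-\rho)h(0)\ge(1-\epsilon)h^*$. ■

### C. The lower bound

*Proof of Theorem 3.2:* Take one node with storage $W$, with $k$ supply links of capacity $c$ and $k$ reliable market links of capacity $c/2$. Divide time into blocks of $\tau$ slots. Independently in each block, all supply links are active with probability $1/2$, and all are inactive otherwise. Assumption 2.2 holds with a clique on the supply links. Let $h$ be total sales, so that $h^*=kc/2$, and put $\Gamma=ck\tau$.

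Sales during $n$ consecutive blocks are at most $\min\{n\Gamma/2,\ W+\Gamma\beta\}$, where $\beta$ is binomial with parameters $n$ and $1/2$. Let $R=2\beta-n$. Since $E\{R^2\}=n$ and $E\{R^4\}\le3n^2$, Hölder's inequality gives $E|R|\ge\sqrt{n/3}$. Expected sales thus fall short of $n\Gamma/2$ by at least

$$\Gamma\,E\{(n/2-\beta)^+\}-W=\tfrac14\Gamma\,E|R|-W\ \ge\ \tfrac17\Gamma\sqrt n-W.$$

This applies to every run of $n$ blocks, so the profit requirement forces $W\ge\Gamma(\sqrt n/7-\epsilon n/2)$. Choosing $\sqrt n=\lfloor1/(7\epsilon)\rfloor\ge1/(14\epsilon)$ gives $W\ge\Gamma\sqrt n/14\ge\Gamma/(196\epsilon)$. ■

## VI. Extensions to Markov outages and unknown statistics

Several firms selling a homogeneous product, as in [10], form a single network and are already covered. Distinct products are covered by taking one copy of the network per product and placing all copies of a link in the same group. The storage bound then applies to each product separately. We turn to two further extensions.

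### A. Outages of unbounded duration

*Corollary 6.1:* Replace Assumption 2.2 by the following: the groups have independent stationary Markov states whose $\tau$-step kernels satisfy $T_a(s',s)\ge(1-\eta)p_a(s)$, for some $0\le\eta<1$. Then storage $c\tau(18/\epsilon+d_i)$ suffices for a long-run profit of at least $(1-\eta)(1-\epsilon)h^*$.

*Proof:* Use the algorithm with $k=1$. Suppose that a group has state $s$ in a reading slot and state $s'$ in its previous reading slot. The replica keeps the offer with probability $(1-\eta)p_a(s)/T_a(s',s)$, and replaces it by zero otherwise. This is the usual splitting construction [11]. In negative slots, and in the first nonnegative reading slot, it keeps the offer with probability $1-\eta$.

Given all earlier readings, the probability that a nonnegative reading slot has state $s$ and is kept equals $(1-\eta)p_a(s)$. Lemma 5.2 thus holds with $(1-\eta)f$ in place of $f$. Offers have only been decreased, so Lemma 5.3 holds as well. The proof of Theorem 3.1(a) now applies. ■

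For an ON/OFF link with failure probability $\alpha$ and repair probability $\alpha'$, where $0<\alpha+\alpha'\le1$, one may take $\tau=\lceil\ln(1/\eta)/(\alpha+\alpha')\rceil$.

### B. A distributed algorithm that does not use the state distribution

So far the policy has used a precomputed plan and an exact expectation. We now remove both. Fix parameters $\kappa,\delta>0$ and an integer $M$.

- *Offers:* Keep signed counters $U_i$ and $Z_e$, initially zero. In slot $t$, choose feasible offers $F(t)$ and a vector $y(t)\in[0,c]^{\mathcal L}$ to maximize

$$\delta\big[h(y)-\kappa\|F\|^2\big]-U\cdot AF-Z\cdot(y-F).$$

Then add $AF(t)$ to $U$ and $y(t)-F(t)$ to $Z$. Offers in negative slots are zero. This is the drift algorithm with auxiliary variables [3], regularized by $\kappa$. The counters are only numbers, and represent no goods.

- *Replicas:* Run $M$ replicas on these offers, with independent internal randomness. Each move on $e$ adds $\ell/M$ to $V_e$. In slot $t$, *veto* any move that would raise $V_e$ above $Y_e(t)+F_e(t)+c(P+1)$.

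- *Physical flows:* Ship according to (9).

If $h$ is a sum of link profits, as in [10], the maximization separates over groups and links. Once colors and phases have been assigned, each group communicates only with the endpoints of its own links.

*Theorem 6.2:* Let Assumptions 2.1, 2.2 and 3.1 hold with $\tau=1$. Suppose that the network is acyclic and that the state vectors $S(t)$ are i.i.d. Choose $B$ as in the proof of Theorem 3.1. For all $\kappa,\delta,M$, the algorithm above is a policy with storage $ck(18/\epsilon+2d_i)$. Moreover, for every $\gamma>0$ there is a $\kappa>0$ such that, for all sufficiently large $\delta$ and $M$,

$$\liminf_{t\to\infty}h(\bar\mu(t))\ge(1-\epsilon)h^*-\gamma.$$

The required $\delta$ and $M$ depend on the instance, but they do not affect the storage.

*Proof:* The vetoes ensure that $0\le D_e(t)\le c(P+1)$. Take $I_i(0)$ equal to $\ell$ times the average initial level of the replicas, plus $c(P+1)d_i^{in}$. Then (16) holds with the replica average in place of the conditional expectation, and with $c(P+1)$ in place of $cP$. This proves the storage bound.

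We prove the profit bound in three steps. Constants denoted by $C$ may depend on the instance and on $\epsilon$, but not on $\delta$ or $M$.

*Step 1: the offers approach a plan.* Choose $\kappa$ with $\kappa|\mathcal L|c^2\le\gamma/2$. Let $F^*$ maximize

$$v(F)=h(E\{F\})-\kappa E\{\|F\|^2\}$$

over feasible, possibly randomized, one-slot offers with balanced mean. Replacing $F_a$ by $E\{F_a\mid S_a\}$ does not decrease $v$, so we may take $F^*$ to be a plan. Its mean $f^*$ satisfies $h(f^*)\ge h^*-\gamma/2$.

Let $\Theta=(U,Z)$. The choice $(F^*(S(t)),f^*)$ would give $\Theta$ an increment with zero conditional mean. Comparing the algorithm with this choice yields

$$\tfrac12E\{\|\Theta(t+1)\|^2-\|\Theta(t)\|^2\}-\delta E\{h(y(t))-\kappa\|F(t)\|^2\}\le C-\delta v(F^*).$$

Summing over $t<T$ shows that $E\{\|\Theta(T)\|^2\}=O(T)$. Consider any limit point of the time-averaged laws of $(S(t),F(t),y(t))$. Under it, $AE\{F\}=0$ and $E\{y\}=E\{F\}$. The summed inequality and Jensen's inequality then give $v(F)\ge v(F^*)-C/\delta$. The midpoint of $F$ and $F^*$ is feasible, so

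$$v(F^*)\ge\tfrac12v(F)+\tfrac12v(F^*)+\tfrac\kappa4E\{\|F-F^*\|^2\}.$$

Consequently,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}E\{\|F(t)-F^*(S(t))\|^2\}\le\frac{2C}{\kappa\delta}. \tag{17}$$

*Step 2: vetoes are rare.* Assume $\ell/M\le c/2$. Fix a link, give each of its calls the weight $\ell/M$, and divide time into windows of $L$ slots. Call a window *good* if, on each of its integer subintervals, the total weight of calls is within $c/2$ of its conditional mean given $S$. The calls of different replicas are independent given $S$. By Chebyshev's inequality, a window is bad with probability at most $C_L/M$, where $C_L$ does not depend on $\delta$ or $M$.

In a good window, Lemma 5.3 shows that on every subinterval the weight of calls exceeds the offers by at most $cP+c/2$. Suppose that the last veto in the window occurs in slot $t$. Then $D_e(t+1)>cP+c/2$. The lag cannot have been zero earlier in the window, since (14), applied from the last such time, would contradict this inequality. Applying (14) from the start of the window therefore gives

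$$D_e(t+1)\le c(P+1)+(cP+c/2)-(\text{weight vetoed in the window}).$$

So a good window has vetoed weight at most $c(P+1)$.

The weight of calls in any window has second moment at most $CL^2$. By the Cauchy–Schwarz inequality, the expected vetoed weight per slot is at most $c(P+1)/L+C\sqrt{C_L/M}$. The replicas are exchangeable. Letting $M$ and then $L$ grow, we conclude that the long-run expected rate of vetoes in one replica tends to zero as $M\to\infty$, uniformly in $\delta$.

*Step 3: rare faults have little effect.* Fix one replica. Using the same ticks and assignment, generate *ideal* calls from the plan $F^*$, as in Section IV. Given $S$, couple the actual and ideal calls of a tick of group $a$ reading slot $s\geq0$ so that they differ with probability at most $\|F_a(s)-F_a^*(S_a(s))\|_1/c$. The expected number of ticks after time $0$ that read negative slots is finite.

Call a tick a *fault* if its two calls differ or its move is vetoed. Let $\zeta$ be the upper long-run expected rate of faults. By (17) and Step 2, $\zeta\to0$ as $\delta,M\to\infty$.

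Take windows of a new length $L$. For each state $x\in\{0,\dots,B\}^{\mathcal N}$, let $N^x$ count the moves that the ideal calls would produce in a window started from $x$, using the replica's own acceptance randomness. Put

$$\Xi=\max_x\|\ell N^x-\rho f^*L\|_1.$$

The ideal calls are Poisson by Lemma 5.2, so $\Xi$ has the same law in every window. By Theorem 4.1, they drive a finite chain with a unique stationary law on the nodes that they touch. The ergodic theorem, applied to each of the finitely many $x$, gives $E\{\Xi\}=o(L)$.

In a window without faults, the actual flow of the replica is within $\Xi$ of $\rho f^*L$. The upper long-run expected fraction of windows with a fault is at most $L\zeta$, and the error in any window has second moment at most $CL^2$. Since the lags are bounded,

$$\limsup_{t\to\infty}\|\bar\mu(t)-\rho f^*\|_1\le\frac{E\{\Xi\}}L+C\sqrt{L\zeta}.$$

Choose $L$ large, and then $\delta$ and $M$ large. The result follows from the continuity of $h$ and from $h(\rho f^*)\ge\rho h(f^*)\ge(1-\epsilon)h^*-\gamma/2$. ■

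## VII. Numerical example

For $B=1$ the rule is the simple exclusion process at density $1/2$, and $\rho_1=1/4$. For $B=3$ we have $\nu=(1,3,3,1)/8$ and $\psi=(-\frac12,-\frac49,\frac49,\frac12)$. Formula (5) gives the following nonzero acceptance probabilities.

| Sender level | Receiver level 0 | Receiver level 1 | Receiver level 2 |
|---|---|---|---|
| 1 | 1/18 | 17/54 | 1/9 |
| 2 | 17/18 | 1 | 17/54 |
| 3 | 1 | 17/18 | 1/18 |

Their mean under $\nu\otimes\nu$ is $17/48$, in agreement with the formula for $\rho_3$. The rule declines some moves that are physically possible. These refusals keep the stationary levels independent, and their cost vanishes as $B$ grows.

For $B=175$, inequality (6) gives $\rho_B\ge0.95$. Suppose that links have separate capacities of at most one truckload per slot, with states independent across links and slots. Then 175 truckloads of storage per node retain 95% of the optimal profit, for every topology and all availability probabilities.

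## VIII. Conclusions

For a single divisible product under local disruptions, near-optimal profit does not require storage that grows with the network. The worst-case requirement has leading order $ck\tau/\epsilon$: the volume of flow exposed to one disruption, divided by the tolerated loss. For acyclic chains with i.i.d. states, a distributed algorithm attains the same order without knowing the state distribution.

Our bounds use the largest group capacity in the network, and we have not optimized their constants. We do not know whether the additive degree term in (3) is needed, or how few replicas suffice in Theorem 6.2.

## References

[1] C. Cocozza-Thivent. Processus des misanthropes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70:509–523, 1985.

[2] L. Fajfrová, T. Gobron, and E. Saada. Invariant measures of mass migration processes. *Electronic Journal of Probability*, 21, 2016.

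[3] L. Georgiadis, M.J. Neely, and L. Tassiulas. Resource allocation and cross-layer control in wireless networks. *Foundations and Trends in Networking*, 1(1):1–144, 2006.

[4] P. Giaccone, E. Leonardi, and D. Shah. Throughput region of finite-buffered networks. *IEEE Transactions on Parallel and Distributed Systems*, 18(2), 2007.

[5] S. Janson. Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms*, 24(3):234–248, 2004.

[6] P.R. Jelenković, P. Momčilović, and M.S. Squillante. Buffer scalability of wireless networks. IBM Research Report RC23781, 2005.

[7] F.P. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.

[8] L.B. Le, E. Modiano, and N.B. Shroff. Optimal control of wireless networks with finite buffers. *IEEE/ACM Transactions on Networking*, 20(4), 2012.

[9] J.B. Martin. Large tandem queueing networks with blocking. *Queueing Systems*, 41:45–72, 2002.

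[10] I. Matei, A. Gueye, and J.S. Baras. Flow control in time-varying, random supply chains. Institute for Systems Research, Technical Report 2012-04, 2012.

[11] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:309–318, 1978.

[12] D. Shah, N.S. Walton, and Y. Zhong. Optimal queue-size scaling in switched networks. *Annals of Applied Probability*, 24(6), 2014. arXiv:1110.4697.

[13] A.L. Stolyar. Large number of queues in tandem: Scaling properties under back-pressure algorithm. arXiv:1002.3940, 2010.

[14] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36(2):423–439, 1965.

[15] S. Supittayapornpong and M.J. Neely. Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers. arXiv:1501.03457, 2015.

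[16] N. Torabkhani, B.N. Vellambi, and F. Fekri. Throughput and latency of acyclic erasure networks with feedback in a finite buffer regime. arXiv:1012.2621, 2010.

[17] N.M. van Dijk. *Queueing Networks and Product Forms: A Systems Approach*. Wiley, 1993.
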